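# The Cost of Counting with Definite Descriptions over Linear Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the integers, modal logic with definite descriptions is known to be as expressive as modal logic with counting, by a translation of exponential size. We determine how far this result can be improved. First, the two logics are equally expressive over a strict linear order if and only if the order has a greatest element or contains no copy of $\omega+1$. Second, over every infinite order of this kind, the optimal translation of formulas of size $n$ with counting thresholds at most $t\le n$ has worst-case size $(n/\sqrt t)^{(1+o(1))\log t/\log\log t}$ as $t\to\infty$. Here formulas are trees, thresholds are written in unary, and the number of propositional variables is not bounded. Thus the exponential blow-up can be avoided, but no polynomial translation exists. Third, over the integers, size $n^{\Omega(\log n/\log\log n)}$ is necessary even for translating into temporal logic with Until and Since.

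## 1 Introduction

A *definite description* refers to an object through a property that no other object has. Such expressions have been added to description logics [2,17] and to propositional modal logic [20,21]. In the logic $\mathcal{ML}(\mathsf{DD})$ of Wałęga and Zawidzki [21], the formula $@_\alpha\beta$ says that exactly one world satisfies $\alpha$ and that this world satisfies $\beta$. This is a weak form of counting. A stronger one is offered by the *modal logic with counting* $\mathcal{MLC}$ [1], in which $\exists_{\ge t}\alpha$ says that at least $t$ worlds satisfy $\alpha$.

Wałęga and Zawidzki showed that $\mathcal{MLC}$ is strictly more expressive than $\mathcal{ML}(\mathsf{DD})$ over the order $\mathbb Z+\mathbb Z$, whereas over $\mathbb Z$ the two logics are equally expressive. Their translation rewrites $\exists_{\ge t}\alpha$ using $3t$ copies of $\alpha$, so it is exponential on nested formulas. Later work developed bisimulations for definite descriptions [20] and compared two kinds of descriptions in $\mathcal{ALC}$ [17]. We are not aware of an improvement of this translation, or of a superpolynomial lower bound for it with unary thresholds.

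Related questions have been studied for temporal logics. Laroussinie et al. [10] showed that counting constraints make CTL exponentially more succinct if numbers are binary or if constraints may be combined by Boolean connectives. They also showed that single constraints with unary numbers can be eliminated at polynomial cost when equal subformulas are shared. Likewise, the translation of [21] produces only linearly many distinct subformulas. Automata-theoretic lower bounds in the style of [6] are insensitive to sharing, so they cannot be used here. In the other direction, Berkholz et al. [3] showed that S5 formulas can be balanced, so that connectives which duplicate their arguments can be removed at polynomial cost. Counting operators are global, like the modality of S5, and one might therefore expect a polynomial translation.

We show that there is none, and we find the actual cost. Throughout, formulas are measured as trees, thresholds are unary, and any number of variables may be used. Our results are the following.

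1. The logics $\mathcal{ML}(\mathsf{DD})$ and $\mathcal{MLC}$ are equally expressive over a linear frame exactly when the frame has a greatest world or does not contain $\omega+1$ (Theorem 1).

2. Over each infinite frame of this kind, the worst-case size of a smallest translation of a formula of size $n$ with thresholds at most $t\le n$ is
$$(n/\sqrt t)^{(1+o(1))\log t/\log\log t}\qquad\text{as }t\to\infty$$
(Theorem 9). Without a restriction on thresholds, this is $n^{(1/2+o(1))\log n/\log\log n}$. For fixed $t$ the cost is polynomial, but its degree grows like $\log t/\log\log t$.

3. The superpolynomial cost is not caused by the weakness of definite descriptions. Over $\mathbb Z$, size $n^{(1/8-o(1))\log n/\log\log n}$ is needed even in the logic of Until and Since (Theorem 13), which has the full expressive power of first-order logic [8].

Several ingredients have classical sources. The upper bound applies the balancing technique of Spira [18] with many pieces at a time, as in [4], to global operators, as in [3]. The hard formulas iterate a table look-up, in the spirit of Nechiporuk's addressing argument [11] and of composition problems for Boolean formulas [5,9]. The lower bounds proceed by repeated restriction, an idea going back to Subbotovskaya [19], and the first of them uses the selection of last witnesses familiar from small-model proofs [12,16]. The main work lies in finding restrictions of linear models under which a modal formula loses a factor proportional to the threshold in every round. For background on formula size under changes of connectives and over linear orders, see [7,13,14,15].

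Section 2 fixes the logics and the size measure. Section 3 characterises the frames and gives the upper bound. Sections 4 and 5 contain the two lower bounds, and Section 6 lists remaining questions.

## 2 Logics and Formula Size

A *linear frame* is a non-empty strict linear order $\mathcal F=(F,<)$, whose elements are called worlds. A *letter* is a set of propositional variables, and a *model* over $\mathcal F$ assigns a letter to each world. A world with the letter $\emptyset$ is *blank*.

Basic modal formulas are built from variables, $\top$ and $\bot$ using $\neg,\land,\lor$ and $\Diamond$. The symbols $\Box$ and $\leftrightarrow$ are abbreviations. The logic $\mathcal{ML}(\mathsf{DD})$ adds the operator $@$, and $\mathcal{MLC}$ adds the operators $\exists_{\ge t}$ for *thresholds* $t\ge1$. The logic $\mathcal{TL}$ has variables, constants, all unary and binary Boolean connectives, and the operators $\mathsf U$ and $\mathsf S$. At a world $x$:

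- $\Diamond\alpha$ holds if $\alpha$ holds at some $y>x$;
- $@_\alpha\beta$ holds if exactly one world satisfies $\alpha$, and that world satisfies $\beta$;
- $\exists_{\ge t}\alpha$ holds if at least $t$ worlds satisfy $\alpha$;
- $\alpha\,\mathsf U\,\beta$ holds if $\beta$ holds at some $y>x$ and $\alpha$ holds everywhere strictly between $x$ and $y$;
- $\alpha\,\mathsf S\,\beta$ is defined in the same way with $y<x$.

Two formulas are *equivalent over* $\mathcal F$ if they hold at the same worlds of every model over $\mathcal F$. The *size* $|\varphi|$ is the number of nodes of the syntax tree of $\varphi$, where a node $\exists_{\ge t}$ counts $t$ times. By a subformula we mean an occurrence. Logarithms are binary.

We write $\mathsf{cost}_{\mathcal F}(n,t)$ for the least $c$ such that every $\mathcal{MLC}$-formula of size at most $n$ with thresholds at most $t$ is equivalent over $\mathcal F$ to an $\mathcal{ML}(\mathsf{DD})$-formula of size at most $c$.

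## 3 Translations

The formula $@_\alpha\beta$ is always equivalent to $\exists_{\ge1}(\alpha\land\beta)\land\neg\exists_{\ge2}\alpha$. We start by determining when there is a translation in the opposite direction. Call a linear frame *admissible* if it has a greatest world or has no suborder of type $\omega+1$. The proof below adapts three arguments from [21]: the translation over $\mathbb Z$, the counterexample over $\mathbb Z+\mathbb Z$, and the use of a distinguished world to simulate the universal modality.

**Theorem 1.** *Every $\mathcal{MLC}$-formula is equivalent over a linear frame $\mathcal F$ to some $\mathcal{ML}(\mathsf{DD})$-formula if and only if $\mathcal F$ is admissible.*

*Proof.* For admissible $\mathcal F$, let
$$
\mathsf E\chi=\begin{cases}@_{\Box\bot}\chi\lor\neg @_{\Box\bot\lor\chi}\top&\text{if $\mathcal F$ has a greatest world,}\\ \Diamond\chi\lor @_{\chi\land\neg\Diamond\chi}\top&\text{otherwise.}\end{cases}
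$$
We claim that $\mathsf E\chi$ holds if and only if $\chi$ holds somewhere. In the first case, the disjuncts say that $\chi$ holds at the greatest world and at some other world, respectively. In the second case, each disjunct implies that $\chi$ holds somewhere. Conversely, if $\chi$ holds somewhere and $\Diamond\chi$ fails, then the set of $\chi$-worlds is bounded above. It has a greatest element, as there is no copy of $\omega+1$, so the second disjunct holds.

Put $\alpha^{(1)}=\alpha$ and $\alpha^{(i+1)}=\alpha\land\Diamond\alpha^{(i)}$. Then, over $\mathcal F$,
$$\exists_{\ge t}\alpha\quad\text{is equivalent to}\quad\mathsf E\,\alpha^{(t)},\quad\text{which has size }O(t|\alpha|).\tag{1}$$
Applying (1) recursively gives a translation.

If $\mathcal F$ is not admissible, take worlds $x_0<x_1<\dots<y$ and let $I=\{x\mid x<x_i\text{ for some }i\}$. Both $I$ and its complement are non-empty and have no greatest element. Let $p$ hold exactly on $I$ in $\mathcal M$ and nowhere in $\mathcal M'$, with all other variables false. By induction, each $\mathcal{ML}(\mathsf{DD})$-formula is constant on $I$ in $\mathcal M$, and has one common value at all remaining worlds of $\mathcal M$ and all worlds of $\mathcal M'$. The step for $\Diamond$ is immediate. A formula $@_\alpha\beta$ is false in both models, since $\alpha$ holds at no world or at infinitely many. However, $\exists_{\ge1}p$ distinguishes the two models at $y$. ∎

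To shorten the translation, we guess the truth values of a few large counting subformulas before applying (1).

**Lemma 2.** *There is a constant $c$ with the following property for all integers $K\ge2$ and $e\ge0$. Over an admissible frame, every $\mathcal{MLC}$-formula $\varphi$ with $|\varphi|\le K^e$ and thresholds at most $t$ is equivalent to an $\mathcal{ML}(\mathsf{DD})$-formula of size at most $\rho_e|\varphi|$, where*
$$\rho_e=\prod_{i=1}^e c\,2^K\min(t,K^i).$$

*Proof.* We use induction on $e$. For $e=0$ the formula is atomic. Let $e\ge1$. As long as there is a subformula $\exists_{\ge t'}\alpha$ of size greater than $K^{e-1}$, take an innermost one and replace it by a fresh variable. Let $\chi_1,\dots,\chi_r$ be the removed formulas, $x_1,\dots,x_r$ their variables, and $\chi_0$ the remaining formula. Each replacement reduces the size by at least $K^{e-1}$, so $r<K$. Moreover, $\sum_{i=0}^r|\chi_i|=|\varphi|+r\le2|\varphi|$.

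For $b\in\{\bot,\top\}^r$, obtain $\chi_i^b$ by substituting $b_j$ for each $x_j$. For $i\ge1$, the value of $\chi_i^b$ does not depend on the world, and it depends on $b$ only through $b_1,\dots,b_{i-1}$. So in each model there is exactly one $b$ for which $\chi_i^b$ has value $b_i$ for all $i\ge1$. For this $b$, the formulas $\chi_0^b$ and $\varphi$ hold at the same worlds. Hence $\varphi$ is equivalent to
$$\bigvee_b\Big(\chi_0^b\land\bigwedge_{b_i=\top}\chi_i^b\land\bigwedge_{b_i=\bot}\neg\chi_i^b\Big).$$
Apart from $\chi_1^b,\dots,\chi_r^b$ themselves, all counting subformulas here have size at most $K^{e-1}$. Translate the maximal ones by induction, which multiplies sizes by at most $\rho_{e-1}$. Then apply (1) to the outermost operators of $\chi_1^b,\dots,\chi_r^b$, whose thresholds are at most $\min(t,K^e)$. There are fewer than $2^K$ disjuncts, so the bound follows. ∎

## 4 Lower Bound for Definite Descriptions

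We now show that Lemma 2 is essentially optimal. The hard formulas are arranged in levels, and the truth values on earlier levels determine which letters are counted on the next one.

Fix $m\ge1$ and thresholds $t_0,\dots,t_d$. For $k\le d$ and $1\le j\le m$, define
$$\theta_{k,j}=\exists_{\ge t_k}\Big(q_{k,j}\land\bigwedge_{i<k}\ \bigwedge_{l=1}^m(p_{i,l}\leftrightarrow\theta_{i,l})\Big),$$
and let $\theta=\theta_{d,1}$.

A *history* is a sequence $h=(b_0,\dots,b_{k-1})$ of vectors from $\{0,1\}^m$, with $|h|=k\le d$. We write $\varepsilon$ for the empty sequence and $hb$ for $h$ extended by $b$. With $h$ and $j$ we associate the letter
$$\langle h,j\rangle=\{q_{k,j}\}\cup\{p_{i,l}\mid i<k,\ b_i(l)=1\}.$$
Let $\Lambda_h$ consist of the letters $\langle h',j\rangle$ such that $h$ is a prefix of $h'$. For $|h|<d$, it is the disjoint union of $\{\langle h,1\rangle,\dots,\langle h,m\rangle\}$ and the $2^m$ sets $\Lambda_{hb}$.

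From now on, all models use only letters from $\Lambda_\varepsilon\cup\{\emptyset\}$. A model *realises* $h$ if, for all $i<k$ and all $l$, the letter $\langle(b_0,\dots,b_{i-1}),l\rangle$ occurs at least $t_i$ times exactly when $b_i(l)=1$.

**Lemma 3.** *(a) In a model realising $h$, the formula $\theta_{|h|,j}$ is true if and only if $\langle h,j\rangle$ occurs at least $t_{|h|}$ times.*

*(b) Let $B=12m+1$ and $\tau\ge1$. If $t_k\le\tau B^k$ for all $k$, then $|\theta|\le4\tau B^d$.*

*Proof.* (a) By induction on $|h|$, each $\theta_{i,l}$ with $i<|h|$ has value $b_i(l)$. So the argument of $\theta_{|h|,j}$ holds exactly at the worlds with letter $\langle h,j\rangle$.

(b) Let $n_k=|\theta_{k,j}|\ge2$. Writing $p\leftrightarrow\chi$ as $(p\land\chi)\lor(\neg p\land\neg\chi)$, we get
$$n_k=t_k+1+m\sum_{i<k}(2n_i+8)\le2\tau B^k+6m\sum_{i<k}n_i.$$
Induction gives $n_k\le4\tau B^k$. ∎

For the rest of this section, fix an infinite linear frame $\mathcal F$ and an $\mathcal{ML}(\mathsf{DD})$-formula $\psi$ in which diamonds are nested at most $e$ deep.

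A *gate* is a subformula of $\psi$ of the form $\Diamond\alpha$ or $@_\alpha\beta$, and $\alpha$ is its *body*. Gates form a forest, in which the children of $g$ are the maximal gates properly contained in $g$. A *state* assigns a truth value to each gate, so each world of a model has a state. The value of the body of $g$ at a world is determined by the letter and the values of the children of $g$. We may thus say that a letter *satisfies the body under* a state.

A world is a *witness* of $g$ if it satisfies the body of $g$ and at most one later world does. Each gate has at most two witnesses.

A *$\Delta$-run of length $r$* is a sequence of non-empty intervals $I_1<\dots<I_r$ whose union is an interval, such that the set of letters occurring in each $I_i$ is exactly $\Delta$. The run *follows* a world $x$ if $x<I_1$ and $\{x\}\cup I_1$ is an interval.

**Lemma 4.** *On a $\Delta$-run of length $r>e$, the state is constant on $I_1\cup\dots\cup I_{r-e}$. If the run follows $x$, then $x$ has the same state. If, in addition, $r\ge e+2$ and $x$ is a witness of $g$, then no letter of $\Delta$ satisfies the body of $g$ under this state.*

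*Proof.* Let $J_i$ be $I_1\cup\dots\cup I_{r-i}$, together with $x$ if it is given. We show by induction that a gate with diamonds nested at most $i\le e$ deep is constant on $J_i$. Gates $@_\alpha\beta$ are constant everywhere. For a gate $\Diamond\alpha$, the value of $\alpha$ on $J_{i-1}$ depends only on the letter. Either $\alpha$ holds somewhere in $I_{r-i+1}$, so that $\Diamond\alpha$ is true on $J_i$, or $\alpha$ fails throughout $I_1\cup\dots\cup I_{r-i}$, so that $\Diamond\alpha$ is again constant on $J_i$.

For the last claim, a letter of $\Delta$ satisfying the body would make it true both in $I_1$ and in $I_2$. ∎

To *erase* a world is to make it blank. A model is *sparse* if it has finitely many non-blank worlds and each of them is followed by a $\{\emptyset\}$-run of length $e+2$. Erasing preserves sparseness.

**Lemma 5.** *Let $\mathcal M'$ arise from a sparse model $\mathcal M$ by erasing a set $X$ of non-blank worlds. Suppose that, in $\mathcal M$, no world of $X$ is a witness of $g$ or of a gate inside $g$. Then $g$ holds at the same worlds in $\mathcal M$ and $\mathcal M'$.*

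*Proof.* By induction, the children of $g$ keep their values, so the arguments of $g$ keep their values outside $X$. Let $Y$ be the set of worlds outside $X$ satisfying the body $\alpha$.

No world of $X$ is a witness of $g$ in $\mathcal M'$ either, by Lemma 4, since it is blank and followed by a $\{\emptyset\}$-run. In each model, therefore, the last $\alpha$-world in $X$, if there is one, has two worlds of $Y$ after it. Consequently, in both models $\Diamond\alpha$ holds exactly at the worlds below some element of $Y$. A gate $@_\alpha\beta$ is false in both models if $|Y|\ge2$. Otherwise $Y$ is the set of all $\alpha$-worlds in both, and $\beta$ has the same values on it. ∎

We will fix the history one level at a time, keeping track of the gates that can still react to letters of $\Lambda_h$.

**Definition 6.** An *$(h,r)$-configuration* is a pair $(\mathcal M,G)$ of a sparse model over $\mathcal F$ and a set of gates such that:

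- **(C1)** $\mathcal M$ realises $h$;
- **(C2)** $\mathcal M$ contains a $\Delta$-run of length $r$, for some $\Delta\supseteq\Lambda_h\cup\{\emptyset\}$;
- **(C3)** after erasing any set of worlds with letters in $\Lambda_h$, possibly the empty set, every gate that has a witness with a letter in $\Lambda_h$ belongs to $G$.

The next lemma is the core of the argument. Only about $|G|/t_k$ gates are directly affected when we choose the values on level $k$. To recognise the letters selected by these values, a gate must either guess them or combine information from two affected children.

**Lemma 7.** *Let $k<d$ and $t_k\le2^m$. For each $r\ge1$ there is $r'$ such that every $(h,r')$-configuration $(\mathcal M,G)$ with $|h|=k$ yields, for some $b$, an $(hb,r)$-configuration $(\mathcal M',G')$ with $|G'|\le6|G|/t_k$.*

*Proof.* Write $t=t_k$. Let $\lambda=|\Lambda_{hb}|$, which depends only on $k$, and put $\ell=r\lambda(e+3)$ and $r'=\ell+e+t$. Let $I_1,\dots,I_{r'}$ be the $\Delta$-run from (C2). For a set $H$ of gates, let $H^\uparrow$ consist of its members and their ancestors.

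*The reference model.* For each $j$, keep one occurrence of $\langle h,j\rangle$ in each of the last $t$ intervals, and erase all its other occurrences in the model. Call the result $\mathcal N$. In $\mathcal N$, the intervals $I_1,\dots,I_{\ell+e}$ form a $\Delta'$-run, where $\Delta'$ is $\Delta$ without the letters $\langle h,j\rangle$. By Lemma 4, all worlds of $I_1\cup\dots\cup I_\ell$ have the same state $\pi$.

By (C3), $\mathcal N$ has at most $2|G|$ pairs consisting of a gate and one of its witnesses with a letter in $\Lambda_h$. For each $j$, choose an occurrence $x_j$ of $\langle h,j\rangle$ that is a witness of the fewest gates. Let $D$ be the set of gates with a witness among $x_1,\dots,x_m$, and $D_b$ the set of gates having a witness with a letter in $\Lambda_{hb}$. These are subsets of $G$, and
$$|D|\le2|G|/t,\qquad\sum_b|D_b|\le2|G|.$$

*The choice of $b$.* A *guess* is a pair $(g,\pi')$, where $g\in G$ and $\pi'$ is either $\pi$ or the result of flipping in $\pi$ the value of one child of $g$ that lies in $G^\uparrow$. There are at most $2|G|$ guesses. Indeed, to a pair consisting of $g\in G$ and such a child, assign a topmost member of $G$ in the subtree of the child. This assignment is injective, because $g$ is the nearest proper ancestor of that member in $G$.

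The guess $(g,\pi')$ *selects* $b$ if the letters of $\Delta'$ satisfying the body of $g$ under $\pi'$ form a non-empty subset of $\Lambda_{hb}$. Let $E_b$ be the set of gates with a guess selecting $b$. A guess selects at most one vector, so $\sum_b|E_b|\le2|G|$. Fix $b$ such that
$$|D_b|+|E_b|\le4|G|/2^m\le4|G|/t.$$
Let $G'$ consist of $E_b$ and all gates with at least two children in $(D\cup D_b)^\uparrow$. The forest $(D\cup D_b)^\uparrow$ has at most $|D|+|D_b|$ leaves, and hence at most that many branching nodes. Thus $|G'|\le6|G|/t$.

*The new model.* Split $I_1,\dots,I_\ell$ into $r\lambda$ groups of $e+3$ consecutive intervals. In the first interval of each group, mark one world with a letter in $\Lambda_{hb}$, so that the marked letters run cyclically through $\Lambda_{hb}$. Obtain $\mathcal M'$ from $\mathcal N$ by erasing all unmarked worlds with letters in $\Lambda_{hb}$, and all $x_j$ with $b(j)=0$.

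Now $\langle h,j\rangle$ occurs $t-1+b(j)$ times, which gives (C1). The unions of $\lambda$ consecutive groups form a $\Delta'$-run of length $r$, which gives (C2).

To verify (C3), let $\mathcal N'$ arise from $\mathcal M'$ by erasing some marked worlds, and let a remaining marked world $x$ be a witness of $g$ in $\mathcal N'$. Since $\mathcal N'$ arises from $\mathcal M$ by erasing letters of $\Lambda_h$, we have $g\in G$. Suppose that $g$ has at most one child in $(D\cup D_b)^\uparrow$. We must show that $g\in E_b$.

The worlds erased in passing from $\mathcal N$ to $\mathcal N'$ are, in $\mathcal N$, witnesses only of gates in $D\cup D_b$. By Lemma 5, each child of $g$ outside $(D\cup D_b)^\uparrow$ still has at $x$ the value given by $\pi$. Hence there is a guess $(g,\pi')$ such that $\pi'$ agrees on the children of $g$ with the state of $x$ in $\mathcal N'$. The letter of $x$ satisfies the body under $\pi'$. The part of the group of $x$ that lies after $x$ forms, in $\mathcal N'$, a $(\Delta'\setminus\Lambda_{hb})$-run of length $e+2$ following $x$. By Lemma 4, no letter of $\Delta'\setminus\Lambda_{hb}$ satisfies the body under $\pi'$. So the guess selects $b$. ∎

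**Theorem 8.** *Let $t_k\le2^m$ for all $k<d$. Every $\mathcal{ML}(\mathsf{DD})$-formula equivalent to $\theta$ over some infinite linear frame has at least $\prod_{k=0}^d(t_k/6)$ gates.*

*Proof.* Let $\psi$ be such a formula, and let $G_0$ be the set of all its gates. For every $r$ there is an $(\varepsilon,r)$-configuration $(\mathcal M,G_0)$. To obtain it, take a sufficiently long finite increasing sequence of worlds, split it into blocks of $e+3$, and label the first worlds of the blocks cyclically with the letters of $\Lambda_\varepsilon$. All other worlds are blank.

Starting with $r$ large enough and applying Lemma 7 $d$ times, we get an $(h,t_d)$-configuration $(\mathcal M,G)$ with $|h|=d$ and $|G|\le|G_0|\prod_{k<d}(6/t_k)$. Erase all but $t_d$ occurrences of $\langle h,1\rangle$. By Lemma 3, $\theta$ is now true, and it becomes false if any one of these occurrences is erased. By Lemma 5, each of them is therefore a witness of some gate, and by (C3) this gate belongs to $G$. Hence $2|G|\ge t_d$, and the bound follows. ∎

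The proof counts only modal operators, so it remains valid if $\psi$ may use arbitrary Boolean connectives free of charge. We can now match the two bounds.

**Theorem 9.** *For infinite admissible frames $\mathcal F$ and $n\ge t$,*
$$\mathsf{cost}_{\mathcal F}(n,t)=(n/\sqrt t)^{(1+o(1))\log t/\log\log t},$$
*where $o(1)$ tends to $0$ as $t\to\infty$, uniformly in $n$ and $\mathcal F$.*

*Proof.* Put $a=\log t$ and $N=\log n\ge a$, and let
$$A=\int_0^N\min(a,x)\,dx=a\log(n/\sqrt t)\ge aN/2.$$
We have to show that the logarithm of the cost is $(1+o(1))A/\log a$.

For the upper bound, apply Lemma 2 with $K=\lceil a/\log a\rceil$ and $e=\lceil N/\log K\rceil$. The logarithm of the cost is at most
$$N+e(K+\log c)+\sum_{i=1}^e\min(a,i\log K).$$
The sum equals $A/\log K+O(a)$. Since $\log K\sim\log a$ and $K=o(a)$, all terms other than $A/\log K$ are $o(A/\log a)$.

For the lower bound, take $m=\lceil a\rceil$, $B=12m+1$, $t_k=\min(t,B^k)$, and the largest $d$ with $4B^d\le n$. Then $|\theta|\le n$ by Lemma 3. By Theorem 8, the logarithm of the cost is at least
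$$\sum_{k=0}^d\min(a,k\log B)-(d+1)\log6=\frac A{\log B}-O\Big(a+\frac N{\log B}\Big).$$
As $\log B\sim\log a$, this is $(1-o(1))A/\log a$. ∎

Taking $t=n$ shows that the best possible translation over $\mathbb Z$ has size $n^{(1/2+o(1))\log n/\log\log n}$.

## 5 Lower Bound for Until and Since

Next we show that the formulas $\theta$ remain hard for $\mathcal{TL}$. The previous argument does not apply, since an Until operator can react to arbitrarily many worlds. Instead, we surround letters by increasingly rich periodic paddings until the formula stops noticing the new letters, and then use a pumping argument.

In this section, models are over $\mathbb Z$. A finite word of letters stands for the model in which it is surrounded by blanks, and $W^{\mathbb Z}$ is the model repeating a non-empty word $W$ in both directions. Fix a $\mathcal{TL}$-formula $\psi$ of size $s$. All $\mathcal{TL}$-formulas considered below have size at most $s$.

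An *event* of a temporal formula $\alpha\,\mathsf U\,\beta$ or $\alpha\,\mathsf S\,\beta$ is a world satisfying $\neg\alpha\lor\beta$. Thus $\alpha\,\mathsf U\,\beta$ holds at $x$ exactly when there is an event after $x$ and the first such event satisfies $\beta$. We also have the *recurrence* that $\alpha\,\mathsf U\,\beta$ holds at $x$ exactly when $\beta\lor(\alpha\land(\alpha\,\mathsf U\,\beta))$ holds at $x+1$. The statements for $\mathsf S$ are symmetric. We use three consequences.

- **(F1)** A temporal formula is constant on any interval containing none of its events.
- **(F2)** The values of a formula on a finite interval are determined by the letters of the interval and the values of all its subformulas at the two endpoints.
- **(F3)** Insert a finite word into a model. Label the old worlds with their old truth values for all subformulas of $\chi$, and label the new worlds so that the clauses for atoms, the Boolean clauses, and the recurrences hold everywhere. Then the labels are the truth values in the new model.

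Fact (F3) follows by induction on subformulas. An Until formula keeps its values to the right of the insertion because its arguments do, and the recurrence determines its other values. The case of Since is symmetric.

A formula is *$W$-local* if each of its temporal subformulas has an event in $W^{\mathbb Z}$. Consider a factor $W^n$ of a model, with $n>2s$. We call its copies of $W$ *inner*, except for the first $s$ and the last $s$. Given a world $x$ in an inner copy, we define the *reduct* $\bar\chi$ of a formula $\chi$ recursively. Atoms are unchanged, and reduction commutes with Boolean connectives. The reduct of $\alpha\,\mathsf U\,\beta$ is $\bar\alpha\,\mathsf U\,\bar\beta$ if this formula has an event in $W^{\mathbb Z}$. Otherwise it is $\top$ or $\bot$, according to the value of $\alpha\,\mathsf U\,\beta$ at $x$. The clause for $\mathsf S$ is the same. Reducts are $W$-local, and a $W$-local formula is its own reduct.

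**Lemma 10.** *On the inner copies, $\chi$ has the values that $\bar\chi$ has in $W^{\mathbb Z}$.*

*Proof.* We show by induction that, for temporal depth $j$, this holds on all but the first $j$ and the last $j$ copies. The arguments of a temporal formula of depth $j$ have the required values on copies $j,\dots,n-j+1$. If their reducts produce an event in $W^{\mathbb Z}$, then each of these copies contains an event. The nearest events on both sides of a world in copies $j+1,\dots,n-j$ are then as in $W^{\mathbb Z}$. Otherwise (F1) applies. ∎

**Definition 11.** An *$h$-context* consists of words $L,R$ and a map $f$ from $\Lambda_h$ to words of equal length, extended to $\Lambda_h^*$ by concatenation. For every $w\in\Lambda_h^*$, the model $Lf(w)R$ must realise $h$ and contain each letter of $\Lambda_h$ exactly as often as $w$ does.

The context is *$T$-blind* if, for $t=t_{|h|}$, all $u,v\in\Lambda_h^*$, and all $\sigma\in\Lambda_h$, each subformula of $\psi$ of size at most $T$ has the same values in $Lf(u\sigma^{t-1}v)R$ and $Lf(u\sigma^tv)R$ at all worlds up to the end of $Lf(u)$.

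**Lemma 12.** *Suppose that $2^m\ge2(4s^2)^{\lceil\log s\rceil+2}$, $|h|=k<d$, and $t_{k+1}\ge8$. If there is a $T$-blind $h$-context, then for some $b$ there is a $(Tt_{k+1}/8)$-blind $hb$-context.*

*Proof.* Let $(L,f,R)$ be the given context. We construct a sequence of candidate contexts, choose one of them, and prove that it is blind.

*The candidates.* Enumerate $\{0,1\}^m$ as $a_0,\dots,a_{2^m-1}$, and let the word $u_i$ list $\Lambda_{ha_i}$. Put $r=s(2s+3)$ and $W_1=f(u_0)$. For $1\le i<2^m$ and $\sigma\in\Lambda_{ha_i}$, define
$$f_i(\sigma)=W_i^r\,f(\sigma)\,W_i^r,\qquad W_{i+1}=f_i(u_i).$$
For $a\in\{0,1\}^m$, let $z_a$ be the concatenation of the words $\langle h,j\rangle^{t_k-1+a(j)}$ for $j=1,\dots,m$. For $w\in\Lambda_{ha_i}^*$, let
$$\mathcal M_i^a(w)=L\,W_1^r\cdots W_i^r\ f_i(w)\ W_i^r\cdots W_1^r\,f(z_a)\,R.$$
For $a=a_i$ these models form an $ha_i$-context. For $a=(1,\dots,1)$ we omit the superscript. Note that $\mathcal M_{i+1}(\varepsilon)=\mathcal M_i(u_i^{2r})$.

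The factors $f_i(\sigma)$ of $f_i(w)$ are called *cells*. A *window* is an interval of length $Q=(4s+6)|W_i|$ inside $f_i(w)$. A window meets the middle part $f(\sigma)$ of at most one cell, and $|f(\sigma)|\le|W_i|$, so it contains $2s+1$ consecutive copies of $W_i$.

Let $\gamma$ be $W_i$-local. By Lemma 10, $\gamma$ and its subformulas have their $W_i^{\mathbb Z}$-values on the first and last copy of $W_i$ in each cell. By (F2), their values on a cell $f_i(\sigma)$ depend only on $\sigma$, and they are the same as in $W_{i+1}^{\mathbb Z}$. In particular, $\gamma$ is $W_{i+1}$-local, and every value that it takes in $W_i^{\mathbb Z}$ is also taken in $W_{i+1}^{\mathbb Z}$.

Say that a formula is *exposed at $i$* if it is $W_i$-local, constant on $W_i^{\mathbb Z}$, and non-constant on $W_{i+1}^{\mathbb Z}$. By the preceding paragraph, each formula is exposed at most once. We also obtain:

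> $(*)$ A $W_i$-local formula that is not exposed at $i$ either has one constant value on $W_i^{\mathbb Z}$ and on all cells, or takes both values in $W_i^{\mathbb Z}$ and in every window.

The *$i$-reduct* of a subformula of $\psi$ is its reduct in $\mathcal M_i(\varepsilon)$, taken for the central factor $W_i^{2r}$ and the first world of its second half.

**Claim.** *Suppose that no subformula of $\chi$, including $\chi$, has its $i$-reduct exposed at $i$. Then $\chi$ agrees with its $i$-reduct on the cells of every $\mathcal M_i(w)$. If $i+1<2^m$, its $i$-reduct and $(i+1)$-reduct coincide.*

To prove this, regard $\mathcal M_i(w)$ as the result of inserting $f_i(w)$ into $\mathcal M_i(\varepsilon)$. On the cells, label each subformula with the values of its $i$-reduct. At each boundary of a cell, the two adjacent worlds carry the labels of the two central worlds of $\mathcal M_i(\varepsilon)$, by Lemma 10, so the recurrences hold there. Inside a cell, they hold for every temporal operator kept by reduction. If a temporal formula is replaced by a constant, then the reduct of its left argument is true and that of its right argument is false throughout $W_i^{\mathbb Z}$. By $(*)$ the same holds on the cells, so a constant satisfies the recurrence. Now (F3) gives the first assertion.

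The second assertion follows by induction on $\chi$. By $(*)$, the reduced arguments of a temporal formula produce an event in $W_{i+1}^{\mathbb Z}$ exactly when they do in $W_i^{\mathbb Z}$. If they do not, the new constant is read inside a cell of $\mathcal M_i(u_i^{2r})$, so it equals the old one by the first assertion. This proves the Claim.

*The choice of a candidate.* Starting from $I_{-1}=\{1,\dots,2^m-1\}$, we construct nested intervals $I_j$ of indices, for $j=0,\dots,\lceil\log s\rceil$. We require that each subformula of $\psi$ of size at most $2^j$ has the same $i$-reduct for all $i\in I_j$, and that this reduct is not exposed at any $i\in I_j$.

Suppose that $I_{j-1}$ is given and $2^{j-1}<|\chi|\le2^j$. The subformulas of $\chi$ of size greater than $2^{j-1}$ form a single path, and all other subformulas have fixed reducts on $I_{j-1}$. So, for $i\in I_{j-1}$, the $i$-reduct of $\chi$ is determined by the topmost node of this path that is replaced by a constant, if any, and by that constant. This leaves at most $2s+1$ possibilities for $\chi$, and at most $s(2s+1)<4s^2$ formulas altogether. Remove from $I_{j-1}$ the indices at which these formulas are exposed, and let $I_j$ be a longest remaining interval. It has the required property by the Claim, and
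$$|I_j|+1\ge(|I_{j-1}|+1)/(4s^2).$$

On the last interval, all reducts are fixed. A *test* is obtained from subformulas $\chi$ and $\chi'$ of $\psi$, with $\chi'$ contained in or equal to $\chi$, as follows. In $\chi$, replace $\chi'$ by $\top$ or $\bot$, and replace each argument branching off the path from $\chi$ to $\chi'$ by its reduct. There are at most $2s^2$ tests. Remove also the indices at which a test is exposed. By the assumption on $m$, some index $i$ remains. We put $b=a_i$ and take the context formed by the models $\mathcal M_i^b(w)$.

Call a subformula *small* if its size is at most $T$, and *big* otherwise. The model $\mathcal M_i^b(w)$ arises from $\mathcal M_i(w)$ by lowering some exponents in $z_{(1,\dots,1)}$ from $t_k$ to $t_k-1$. All models involved belong to the original $T$-blind context, so these changes, made one at a time, do not affect small formulas on the cells. Thus *small formulas agree with their reducts on the cells of every $\mathcal M_i^b(w)$*.

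*Pumping.* Let $t=t_{k+1}$, and let $\xi$ be a subformula of $\psi$ of size at most $Tt/8$. Consider
$$\mathcal M=\mathcal M_i^b(u\sigma^{t-1}v)\quad\text{and}\quad\mathcal M'=\mathcal M_i^b(u\sigma^tv),$$
placed so that the two words start at the same world. Let $P$ be the length of a cell, and note that $P\ge sQ$. A formula is *aligned* on an interval $J=[y,z]$ if its value at $x$ in $\mathcal M$ equals

- its value at $x$ in $\mathcal M'$, for all $x\le z$, and
- its value at $x+P$ in $\mathcal M'$, for all $x\ge y$.

Such a formula has period $P$ on $J$ in $\mathcal M$, and it is aligned on all subintervals of $J$.

Initially, let $J$ consist of the $t-1$ displayed $\sigma$-cells of $\mathcal M$. All atoms are aligned on it. We process the subformulas of $\xi$ one at a time, from the leaves upwards, and shrink $J$ so that all processed formulas are aligned. The count at the end of the proof shows that $|J|\ge2P$ throughout.

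Boolean connectives require no shrinking. Consider $\alpha\,\mathsf U\,\beta$ with aligned arguments. It satisfies the second condition, since it depends only on later worlds.

- If it has no event in $J$ in $\mathcal M$, then it has none in $[y,z+P]$ in $\mathcal M'$. By (F1), its values at $z$ agree in the two models, and the recurrence gives the first condition. We keep $J$.
- Otherwise, we cut $J$ just before its last event. The first condition then holds, because for each world before that event the next event is the same in both models. By periodicity, at most $P$ worlds are lost.

Since is treated symmetrically. A step is *cheap* if there is no event in $J$, or there is one in every window inside $J$. A cheap step loses at most $Q$ worlds. By $(*)$, a step is cheap whenever both arguments agree on $J$ with $W_i$-local formulas not exposed at $i$. This covers all small formulas.

The big subformulas of $\xi$ form a tree with at most $t/8$ leaves. Call its nodes with zero or two big children *junctions*. There are at most $t/4$ of them. The other nodes form at most $t/4$ maximal paths, one above each junction at most. A temporal node on such a path has one small argument. The node is *anchored* if the reduct of this argument takes in $W_i^{\mathbb Z}$ the value that causes an event, that is, false for a left argument and true for a right one. Otherwise the node is *free*.

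By $(*)$, an anchored node has an event in every window, so its step is cheap. For a free node, either the left argument is true on all cells or the right argument is false on all cells. So the right argument has the same value at all events in the cells, and the node changes its value at most once along the cells. Once processed, it has period $P$ on $J$ with $|J|>P$, and it is therefore constant on $J$.

Now take a free node that is not the lowest free node of its path. Let $\chi$ be its big argument, and let $\chi'$ be the next free node below it. Then $\chi$ agrees on the current $J$ with the test obtained from $\chi$, $\chi'$, and the constant value of $\chi'$. This follows by induction along the path. Small arguments agree with their reducts, Boolean nodes preserve agreement, and the values of an anchored node on the shortened interval are determined by its arguments on the interval before shortening. The test is $W_i$-local, since the temporal nodes left on its path are anchored, and it is not exposed at $i$. Hence this step is cheap too.

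The only steps that may fail to be cheap are those for junctions and for the lowest free node of each path. There are at most $t/2$ of them. Therefore, at all times,
$$|J|\ge(t-1)P-\tfrac t2P-sQ\ge(\tfrac t2-2)P\ge2P.$$
In the end $\xi$ is aligned on $J$, so it has the same values in $\mathcal M$ and $\mathcal M'$ to the left of the displayed $\sigma$-cells. ∎

**Theorem 13.** *For every sufficiently large $n$, there is an $\mathcal{MLC}$-formula of size at most $n$ such that every $\mathcal{TL}$-formula equivalent to it over $\mathbb Z$ has size at least $n^{(1/8-o(1))\log n/\log\log n}$.*

*Proof.* Take $m=\lceil3\log^4n\rceil$, $B=12m+1$, $t_k=8B^k$, and the largest $d$ with $32B^d\le n$. By Lemma 3, $|\theta|\le n$. Let $\psi$ be a $\mathcal{TL}$-formula of size $s$ equivalent to $\theta$. We may assume that $\log s\le\log^2n$, since otherwise the bound holds. For large $n$, the condition on $m$ in Lemma 12 is then satisfied.

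The $\varepsilon$-context with empty $L,R$ and $f(\sigma)=\sigma$ is $1$-blind. Applying Lemma 12 $d$ times gives a $T$-blind $h$-context with $|h|=d$ and $T=B^{d(d+1)/2}$. For $\sigma=\langle h,1\rangle$, the formula $\theta$ is false everywhere in $Lf(\sigma^{t_d-1})R$ and true everywhere in $Lf(\sigma^{t_d})R$. Hence $s>T$. Finally, $\log B\sim4\log\log n$ and $d\sim\log n/\log B$, so
$$\log T\sim\frac{\log^2n}{8\log\log n}.\qquad∎$$

Lemma 2 also gives translations into $\mathcal{TL}$, with $\Diamond\chi=\top\,\mathsf U\,\chi$ and $\mathsf E\chi=\chi\lor(\top\,\mathsf U\,\chi)\lor(\top\,\mathsf S\,\chi)$. So Theorem 13 is tight up to the constant in the exponent.

## 6 Conclusions

Definite descriptions can replace counting over exactly those linear frames that have a greatest world or omit $\omega+1$. Over each infinite frame of this kind, with unary thresholds and tree size, the replacement costs $n^{(1/2+o(1))\log n/\log\log n}$. Over the integers, translating into the logic of Until and Since can improve at most the constant in the exponent.

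Two questions remain. For Until and Since, our bounds place this constant between $1/8$ and $1/2$. Moreover, our hard formulas use polylogarithmically many variables, and we do not know the cost when the number of variables is fixed.
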